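# The Role of Line Limits in Two-Stage Settlement Electricity Markets: When Competition in Quantity Bids Restores Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competition among loads and virtual bidders is expected to drive a two-stage electricity market to the efficient dispatch. We determine exactly when this is guaranteed on a transmission network with uncertain demand. Generators are truthful and have smooth, strongly convex costs. Participants bid quantities at all buses, subject to a credit limit and an arbitrarily small quadratic charge. As participants become numerous and small, efficiency is guaranteed if and only if the network has no line limits, or all its limits can bind simultaneously and the slope of each fast generator's marginal cost is allowed to vary by a factor of at most four. Otherwise there are markets in which mean spreads vanish while every Nash equilibrium remains inefficient. On two buses with quadratic costs, a large population of virtual bidders can turn an exactly efficient market into one whose cost is an arbitrarily large multiple of the optimum.

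## I. Introduction

Wholesale electricity is commonly settled twice. A day-ahead market fixes the output of generators that cannot react quickly, and a real-time market covers the remaining imbalance with those that can. The operator clears both as deterministic problems. Whether the right amount of slow generation gets scheduled is left to the participants, who decide how much to buy in each stage.

The case for this design rests on competition. A wrong schedule creates an expected *spread* between the two prices. *Virtual bidders*, who buy in one stage and sell in the other, profit by removing it [1]. You, Gayme and Mallada [2] derived both prices from a model of slow and fast generators. For one bus, quadratic costs and known demand, they showed that strategic loads create a spread, and that the resulting loss vanishes as loads or virtual bidders multiply. Mather, Bitar and Poolla [3] proved convergence to the stochastic optimum on one bus with uncertain demand. Capponi et al. [4] obtained price convergence in a single-price supply function model, although a large load keeps day-ahead purchases below expected demand. Price-taking arbitrage is compared with stochastic dispatch in [5], [6].

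The known ways for arbitrage to go wrong mostly involve a further distortion:

- generator market power [7];
- nonconvex costs [8];
- a mismatch between the two clearing models [9];
- financial transmission rights, whose gains pay for losing virtual bids [10], [11].

Less is known about competition on a network that has none of these. Khazaei, Sun and Zhao [12] observed numerical convergence to the stochastic optimum when producers bid at their own buses and anticipate a single congestion pattern. Kohansal, Samani and Mohsenian-Rad [13] showed by sensitivity analysis that congestion can make a virtual bid widen a spread. To our knowledge, it has remained open whether such effects survive in equilibrium among many traders.

In this paper we settle this question for the model of [2], extended to DC networks, uncertain demand and smooth, strongly convex costs. As in [2], bids are quantities. We add a credit limit and a quadratic charge on positions, which may be arbitrarily small. The obstacle to efficiency is a trade that starts from the efficient schedule, where all expected spreads are zero, and profits from the spreads it creates. It resembles the round-trip manipulation of Huberman and Stanzl [14] and the cross-impact arbitrage of [15]. It leads to random positions, as for the spot monopolist of [16], although our traders need no physical assets.

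The findings are as follows.

*First*, we classify all networks (Theorem 4). Competition among many small participants is guaranteed to restore efficiency exactly when there are no line limits, or when all limits can bind at once and the slopes of fast marginal costs vary by a factor of at most four. Every network with a line that can reach its limit in both directions fails this test.

*Second*, the failure affects all equilibria and is invisible in mean spreads. In the markets that witness it, with a large enough credit limit and a small positive charge, the loss stays bounded away from zero while mean spreads tend to zero (Theorem 3 and Corollary 1).

*Third*, the loss can be large. In a two-bus quadratic market it exceeds any prescribed multiple of the optimal cost, and is within a factor of 40 of a general upper bound for virtual bidding (Theorem 6).

*Fourth*, if all flows are bounded, a sufficiently large quadratic charge restores efficiency among many small participants, and the total amount charged tends to zero (Theorem 5).

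Section II presents the model. Section III analyzes the strategic participants and proves the classification. Section IV quantifies the loss, and Section V concludes.

## II. Electricity Market Model

There are $n$ buses. The vector $y$ of net imports must lie in
$$P=\{y\in\mathbb R^n:\ \mathbf 1^\top y=0,\ Hy\le \bar c\},\qquad \bar c>0. \tag{1}$$
Each row of $H$ is a *limit* on one line in one direction, and there may be none. We assume that each limit is attained somewhere on $P$, since any other row can be deleted.

Each bus has slow and fast generation, with outputs $s_i$ and $f_i$. Generators report their true differentiable costs, whose totals are
$$S(s)=\sum_iC_i^s(s_i),\qquad F(f)=\sum_iC_i^f(f_i).$$
As in [2], output bounds are ignored. The *slopes* (difference quotients) of all marginal costs lie in some interval $[m,M]$ with $0<m\le M<\infty$. The *slope ratio* is at most $\kappa$ if, for each $i$, the slopes of the fast marginal cost at bus $i$ lie in $[b_i,\kappa b_i]$ for some $b_i>0$. Quadratic costs have $\kappa=1$.

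Demand $D\in\mathbb R^n$ is inelastic and random, with mean $d$ and $\operatorname{Var}D:=\mathbb E|D-d|^2<\infty$. A *market* consists of $P$, the costs and the law of $D$.

### A. Two-Stage Settlement

Let $z\in\mathbb R^n$ be the load bid day-ahead.

**Day-ahead market clearing problem**
$$\min_{s,f,y}\ S(s)+F(f)\quad\text{s.t.}\quad s+f+y=z,\ \ y\in P .$$

Write $P(p)=\arg\max_{y\in P}p\cdot y$, and let $s[p]$ and $f[p]$ be the outputs whose marginal costs equal $p$. By the KKT conditions, the day-ahead price $p=p(z)$ and the dispatch are characterized by
$$z=s[p]+f[p]+y,\qquad y\in P(p). \tag{2}$$
By linear programming duality, $P(p)$ is nonempty exactly when $p$ lies in the closed convex cone
$$\mathcal K=\{\theta\mathbf 1+H^\top\zeta:\ \theta\in\mathbb R,\ \zeta\ge0\}.$$

The slow output $s=s[p(z)]$ is then frozen, and fast generators serve $u=D-s$ on the same network.

**Real-time market clearing problem**
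$$G(u)=\min_{f,y}\ F(f)\quad\text{s.t.}\quad f+y=u,\ \ y\in P .$$

The function $G$ is convex and differentiable. The real-time price $\lambda=\nabla G(u)\in\mathcal K$ is characterized by $u=f[\lambda]+y$ with $y\in P(\lambda)$. In particular, $p=\nabla G(z-s)$. Any two solutions satisfy $(y-y')\cdot(\lambda-\lambda')\ge0$, and therefore
$$(u-u')\cdot(\lambda-\lambda')\ \ge\ \max\Big\{\sum_i\frac{(\lambda_i-\lambda_i')^2}{\kappa b_i},\ \frac{|\lambda-\lambda'|^2}{M}\Big\}. \tag{3}$$

The expected real-time price and the expected spread are
$$r(z)=\mathbb E\,\nabla G\big(D-s[p(z)]\big),\qquad g(z)=r(z)-p(z).$$
The sign is opposite to that in [2], so that a virtual purchase $q$ earns $q\cdot g$. The argument for (3), applied to (2), shows that $p$ is $M/2$-Lipschitz. Hence $g$ and every realization of $\lambda$ are Lipschitz in $z$ with constant $\Lambda:=M^2/m$.

Let $P_0=\{y:\mathbf 1^\top y=0,\ Hy=0\}$ and $Y=P_0^\perp\supseteq\mathcal K$. Adding an element of $P_0$ to $z$ changes no price. We will use the following fact.

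**(F)** If $P(p^\circ)\cap Y$ is nonempty and bounded, then $\emptyset\ne P(p)\subseteq P(p^\circ)$ for all $p\in Y$ near $p^\circ$.

Indeed, $P\cap Y$ is a pointed polyhedron. The functional $p^\circ$ is strictly negative on its extreme rays and strictly suboptimal at its vertices outside $P(p^\circ)$. These finitely many strict inequalities persist near $p^\circ$.

### B. Market Efficiency

The benchmark is a planner who also fixes slow generation before seeing $D$.

**Social cost minimization problem**
$$\min_s\ W(s):=S(s)+\mathbb E\,G(D-s).$$

Let $s^*$ be the minimizer and $p^*=\nabla S(s^*)$. The *loss* of a day-ahead load $z$ is $\ell(z)=W(s[p(z)])-W(s^*)$, and $z$ is *efficient* if $\ell(z)=0$. The familiar link between efficiency and no arbitrage [2], [3], [5] holds on every network.

**Theorem 1.** *The efficient loads form the nonempty set $s^*+f[p^*]+P(p^*)$, and they are exactly the zeros of $g$. For every $z$, with $s=s[p(z)]$,*
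$$\frac{|g(z)|^2}{4M}\le\ell(z)\le\frac{|g(z)|^2}{2m},\qquad \ell(z)\le M|s-s^*|^2,\qquad m|s-s^*|\le|g(z)|. \tag{4}$$

*Proof.* The function $W$ is $m$-strongly convex, its gradient is $2M$-Lipschitz, and $\nabla W(s)=-g(z)$. This gives (4). Since $p^*=\mathbb E\nabla G(D-s^*)\in\mathcal K$, the set $P(p^*)$ is nonempty. Finally, $z$ is efficient exactly when $p(z)=p^*$, and (2) describes these loads. ∎

**Lemma 1.** *For every $z$,*
$$\ell(z)+2(z-d)\cdot g(z)\le M\operatorname{Var}D. \tag{5}$$

*Proof.* Put $T=\mathbb E[(D-z)\cdot(\lambda-p)]$. Applying (3) at $D-s$ and $z-s$ gives $\mathbb E|\lambda-p|^2\le MT$. By convexity,
$$\begin{aligned}S(s^*)+G(D-s^*)&\ge S(s)+G(z-s)+p\cdot(D-z)\\&\ge S(s)+G(D-s)-(D-z)\cdot(\lambda-p),\end{aligned}$$
so $\ell(z)\le T$. Moreover,
$$(z-d)\cdot g=\mathbb E[(D-d)\cdot(\lambda-p)]-T\le\sqrt{MT\operatorname{Var}D}-T\le\tfrac12(M\operatorname{Var}D-T).\qquad∎$$

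## III. Strategic Participants

### A. Single Virtual Bidder

We first ask whether one trader can make money in a market that is already efficient.

**Definition 1.** A market is *manipulation-proof* if there are an efficient $z^*$ and $\mu>0$ such that
$$(z-z^*)\cdot g(z)\le-\mu\,\ell(z)\quad\text{for all }z. \tag{6}$$
It is *manipulable* if its efficient load $z^*$ is unique modulo $P_0$ and $q^\circ\cdot g(z^*+q^\circ)>0$ for some $q^\circ$.

**Definition 2.** The limits are *compatible* if they can all bind at once, that is, if $Hy^\circ=\bar c$ for some $y^\circ\in P$.

**Lemma 2.** *A market is manipulation-proof if (i) demand is deterministic, or (ii) there are no limits, or (iii) the limits are compatible and the slope ratio is at most 4.*

*Proof.* In case (i), $g(d)=0$, and (5) is (6) with $z^*=d$ and $\mu=1/2$.

For the other cases, let $\Delta s,\Delta f,\Delta y,\Delta p,\Delta r$ be the changes from $z^*$ to $z$, so that $g(z)=\Delta r-\Delta p$. By (3) and Jensen's inequality,
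$$\Delta s\cdot\Delta r\le-\sum_i\frac{\Delta r_i^2}{\kappa b_i}.$$
Also $\Delta s\cdot\Delta p\ge m|\Delta s|^2\ge(m/M)\,\ell(z)$. It therefore suffices to show that $(z-z^*)\cdot g\le-\Delta s\cdot\Delta p$.

In case (ii), all prices are multiples of $\mathbf 1$, so $\Delta y\cdot g=0$. Every entry of $\Delta s$ and $\Delta f$ has the sign of $\Delta p$. By the last display, $\Delta r$ is zero or has the opposite sign. Hence $(\Delta s+\Delta f)\cdot(\Delta r-\Delta p)\le-\Delta s\cdot\Delta p$.

In case (iii), $y^\circ\in P(p')$ for every $p'\in\mathcal K$. Choose $z^*=s^*+f[p^*]+y^\circ$. Then $\Delta y\cdot p=0$, and $\Delta y\cdot r\le0$ because $r\in\mathcal K$. Using $\Delta f\cdot\Delta p\ge\sum_ib_i\Delta f_i^2$ and $\kappa=4$, we obtain
$$(z-z^*)\cdot g\le(\Delta s+\Delta f)\cdot(\Delta r-\Delta p)\le-\Delta s\cdot\Delta p-\sum_ib_i\Big(\Delta f_i-\frac{\Delta r_i}{2b_i}\Big)^2 .\qquad∎$$

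Neither condition in (iii) can be relaxed.

**Lemma 3.** *Suppose the limits are not compatible. Fix any fast costs, and any law of the forecast error $D-d$ with an everywhere positive density. Let $C_i^s(x)=\frac{\alpha_i}2x^2+\beta_ix$. Then, for Lebesgue-almost every $\alpha>0$, the market is manipulable for a nonempty open set of mean demands $d$.*

**Lemma 4.** *Suppose there is at least one limit and the limits are compatible. For every $\kappa>4$, some market on $P$ with slope ratio at most $\kappa$ is manipulable.*

Both proofs are in the appendix.

**Remark 1.** By (i) and (ii), manipulation needs uncertainty and congestion together, so it cannot appear in [2] or [3]. In Lemma 3 the trade has two parts. A large transfer between buses barely moves day-ahead prices, but it exposes the trader to real-time congestion. A small energy bid then changes the slow schedule and tilts expected congestion in the trader's favor. The gain is linear in the small bid, while its cost is quadratic. Since the trade is profitable by itself, a stand-alone profitability test [17] would not flag it.

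### B. Cournot Competition

There are $L$ strategic loads and $V$ virtual bidders, indexed by $k=1,\dots,N$ with $N=L+V$. Demand splits as $D=D_0+\sum_kD_k$, where $D_k=0$ for virtual bidders. The nonstrategic part $D_0$, which may be zero, is bid at its mean. Define
$$d_k=\mathbb ED_k,\qquad\sigma_k=\mathbb E|D_k|<\infty,\qquad\omega=\sum_k\sigma_k^2 .$$
Thus $\sigma_k$ is the *size* of participant $k$, and $\omega$ measures concentration. It is zero if $L=0$, and equals $(\mathbb E|D|)^2/L$ for $L$ equal shares of $D$.

Without observing demand, participant $k$ buys $d_k+q_k$ day-ahead and settles the difference in real time. Hence $z=d+\sum_kq_k$. The *position* $q_k\in\mathbb R^n$ obeys a credit limit $|q_k|\le R$ and incurs a charge $\frac\gamma2|q_k|^2$. The charge may be a fee or a cost of collateral, and it is not counted in $\ell$. The game of [2] has no charge. The expected expenditure is
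$$c_k=h_k(z)-q_k\cdot g(z)+\tfrac\gamma2|q_k|^2,\qquad h_k(z)=\mathbb E[\lambda\cdot D_k]-d_k\cdot g(z), \tag{7}$$
where $h_k$ is $2\Lambda\sigma_k$-Lipschitz.

**Networked Cournot game**
*Players:* the loads and virtual bidders.
*Strategies:* positions with $|q_k|\le R$.
*Costs:* the expenditures (7).

Nash equilibria may be mixed, and one always exists by Glicksberg's theorem [18]. From now on, expectations also run over the random positions. Write $\bar g=\mathbb Eg(z)$ for the mean spread and $\Pi_k=\mathbb E[q_k\cdot g(z)]$ for the trading profit of $k$.

**Lemma 5.** *Let $\gamma>0$. There is $A=A(\Lambda,\gamma)>0$ such that, at every Nash equilibrium, for all $k$ and $|\eta|\le R$,*
$$\Pi_k\ge\tfrac\gamma4\mathbb E|q_k|^2+\eta\cdot\bar g-A(|\eta|^2+\sigma_k^2). \tag{8}$$
*If $\omega\le\bar\omega$, then also*
$$|\bar g|\le\frac C{\sqrt N},\qquad\max_{|\eta|\le R}\Big(\eta\cdot\mathbb Eg(z+\eta)-\tfrac\gamma2|\eta|^2\Big)\le\frac C{\sqrt N}, \tag{9}$$
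*where $C$ depends only on the market, $R$, $\gamma$ and $\bar\omega$.*

*Proof.* Deviating to the fixed position $\eta$ does not pay, so
$$\Pi_k-\tfrac\gamma2\mathbb E|q_k|^2\ge\eta\cdot\mathbb Eg(z-q_k+\eta)-\tfrac\gamma2|\eta|^2-2\Lambda\sigma_k(\mathbb E|q_k|+|\eta|). \tag{10}$$
The right side is at least $\eta\cdot\bar g-\frac\gamma2|\eta|^2-\Lambda(|\eta|+2\sigma_k)(\mathbb E|q_k|+|\eta|)$. Then (8) follows from
$$\Lambda(|\eta|+2\sigma_k)\,\mathbb E|q_k|\le\tfrac\gamma4\mathbb E|q_k|^2+\Lambda^2(|\eta|+2\sigma_k)^2/\gamma .$$

By (5), $\sum_k\Pi_k\le\frac M2\operatorname{Var}D$. Summing (8) with $\eta$ of length $R/\sqrt N$ in the direction of $\bar g$ gives the first bound in (9).

Taking $\eta=0$ in (8) gives $\Pi_k+2A\sigma_k^2\ge\frac\gamma4\mathbb E|q_k|^2+A\sigma_k^2$. The left sides sum to at most $\frac M2\operatorname{Var}D+2A\bar\omega$. So for some $k$, each of $\Pi_k$, $\mathbb E|q_k|^2$ and $\sigma_k^2$ is at most a constant times $1/N$. For this $k$, (10) and the Lipschitz bound on $g$ give the second bound. ∎

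**Theorem 2.** *In a manipulation-proof market with $\gamma>0$ and $N\ge|z^*-d|/R$, every Nash equilibrium satisfies*
$$\mathbb E\,\ell(z)\le\frac A\mu\Big(\frac{|z^*-d|^2}N+\omega\Big).$$

*Proof.* Sum (8) with $\eta=(z^*-d)/N$. Since $\sum_k\Pi_k=\mathbb E[(z-d)\cdot g(z)]$, we get
$$\mathbb E[(z-z^*)\cdot g(z)]\ge-A\big(|z^*-d|^2/N+\omega\big).$$
Now apply (6). ∎

**Remark 2.** Condition (6) is a strong form of Minty's variational inequality, and summing fixed deviations is the smoothness technique of [19]. Independence is not used. Theorem 2 therefore also holds for coarse correlated equilibria, which are the limit outcomes of no-regret learning.

In a manipulable market, a single small participant rules out efficiency, however many competitors it has.

**Theorem 3.** *Consider a manipulable market, and let*
$$R\ge|q^\circ|,\qquad0\le\gamma<2\,q^\circ\cdot g(z^*+q^\circ)/|q^\circ|^2 .$$
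*There are $\ell_0,\sigma_0>0$, depending only on the market, $R$ and $\gamma$, with the following property. If some participant has size at most $\sigma_0$, in particular if $V\ge1$, then every Nash equilibrium satisfies $\mathbb E\,\ell(z)\ge\ell_0$.*

*Proof.* Let
$$\psi(w)=\max_{|\eta|\le R}\ \eta\cdot g(w+\eta)-\tfrac\gamma2|\eta|^2 .$$
This function is continuous. If $g(w)\ne0$, a small multiple of $g(w)$ shows that $\psi(w)>0$. If $g(w)=0$, then $w\in z^*+P_0$, and $\eta=q^\circ$ shows the same. Hence
$$\psi_0:=\min_{|w-z^*|\le R}\psi(w)>0 .$$

Next we find $\Gamma$ such that
$$|g(z+x)-g(z^*+x)|\le\Gamma|g(z)|\quad\text{for all }z\text{ and all }|x|\le2R. \tag{11}$$
By (4), $|p(z)-p^*|\le M|g(z)|/m$. The set $P(p^*)$ is a single coset of $P_0$. So by (F) there is $\rho>0$ with $P(p(z))=P(p^*)$ whenever $|g(z)|\le\rho$. In that case, (2) shows that $z-z^*$ is congruent modulo $P_0$ to a vector of length at most $2M|g(z)|/m^2$, and (11) follows from the Lipschitz bound. If $|g(z)|>\rho$, the left side of (11) is at most
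$$|g(z)|+4R\Lambda\le(1+4R\Lambda/\rho)\,|g(z)| .$$

Set $\sigma_0=\psi_0/(8R\Lambda)$ and take $k$ with $\sigma_k\le\sigma_0$. Let $k$ replace each realization $q_k$ by a measurably chosen maximizer $\eta$ in the definition of $\psi(z^*-q_k)$. By (11) with $x=\eta-q_k$, its new expenditure is at most
$$h_k(z)+4R\Lambda\sigma_k-\psi_0+R\Gamma|g(z)| .$$
Its old expenditure is at least $h_k(z)-R|g(z)|$. At equilibrium, therefore, $R(\Gamma+1)\,\mathbb E|g(z)|\ge\psi_0/2$. By (4), we may take
$$\ell_0=\frac{\psi_0^2}{16MR^2(\Gamma+1)^2}.\qquad∎$$

**Corollary 1.** *In the setting of Theorem 3, let $\gamma>0$ and let $N\to\infty$ with $\omega$ bounded. The mean spread tends to zero at every bus. For large $N$, every Nash equilibrium nevertheless has expected loss at least $\ell_0$, and none is pure.*

*Proof.* The smallest size is at most $\sqrt{\omega/N}$, so Theorem 3 applies for large $N$. By (9), $\bar g\to0$. A pure equilibrium would have $\ell(z)\le|\bar g|^2/(2m)<\ell_0$. ∎

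**Remark 3.** The traders remove the bias in the day-ahead schedule but add noise of their own. A test of whether mean spreads are zero cannot detect this loss.

### C. The Role of Line Limits

We can now state the main result. In a fixed market, call a sequence of Nash equilibria *competitive* if $N\to\infty$ and $\omega\to0$ along it. This covers the entry of virtual bidders against nonstrategic demand. It also covers the division of demand among ever smaller loads, with or without virtual bidders.

**Theorem 4.** *Fix a network $P$ and $\kappa\ge1$. The following are equivalent.*

*(a) For every market on $P$ with slope ratio at most $\kappa$, and all $R,\gamma>0$, the expected loss tends to zero along every competitive sequence.*

*(b) For every such market and all $R,\gamma>0$, the expected loss tends to zero along some competitive sequence.*

*(c) Either $P$ has no limits, or its limits are compatible and $\kappa\le4$.*

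*When these hold, the expected loss is $O(1/N+\omega)$.*

*Proof.* Lemma 2 and Theorem 2 show that (c) implies (a), with the stated rate. Since equilibria exist, (a) implies (b).

Suppose (c) fails. If the limits are not compatible, Lemma 3 with quadratic fast costs gives a manipulable market of slope ratio 1. If they are compatible, then there is at least one limit and $\kappa>4$, so Lemma 4 gives a manipulable market. Choose $R$ and $\gamma>0$ as in Theorem 3. Along any competitive sequence all sizes tend to zero, so the expected loss is eventually at least $\ell_0$. Thus (b) fails. ∎

**Remark 4.** The two limits of a single line cannot bind together. The guarantee therefore fails on every network with a line that can saturate in both directions. By Lemma 3, it fails there even with quadratic costs and Gaussian forecast errors, on an open set of mean demands.

### D. The Role of Position Charges

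Arbitrage can be shared, with each of $N$ traders holding a position of order $1/N$. The variance of independent positions instead adds up, exactly as a quadratic charge does. A large enough charge can therefore remove the noise without preventing arbitrage.

**Theorem 5.** *Let $P$ be bounded, $\gamma\ge8\Lambda$ and $\omega\le\bar\omega$. In every market on $P$, at every Nash equilibrium, the expected loss and the total expected charge are both $O(1/N+\omega)$. The constants depend only on the market, $R$, $\gamma$ and $\bar\omega$.*

*Proof.* By (5), and (8) with $\eta=0$, we have $\mathbb E\ell\le M\operatorname{Var}D+2A\bar\omega$. Since $P$ is bounded, (2) and (4) then bound $e:=\mathbb Ez-d$ by a constant.

Let $Q=\sum_k\mathbb E|q_k|^2$. Independence gives $\operatorname{Var}z\le Q$, so
$$\sum_k\Pi_k=e\cdot\bar g+\mathbb E\big[(z-\mathbb Ez)\cdot(g(z)-g(\mathbb Ez))\big]\le e\cdot\bar g+\Lambda Q .$$
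Since $|e|\le NR$, we may sum (8) with $\eta=e/N$. Comparing the two bounds gives
$$\tfrac\gamma8Q\le A(|e|^2/N+\omega),$$
which bounds the total charge. Finally, $\mathbb E|g|^2\le|\bar g|^2+\Lambda^2Q$, so (4) and (9) bound the loss. ∎

## IV. Magnitude of the Loss

If $L=0$, every participant can secure zero expenditure by staying out, so $\Pi_k\ge0$. Lemma 1 then gives a general ceiling.

**Corollary 2.** *If $L=0$ and $\gamma\ge0$, every Nash equilibrium of every market satisfies $\mathbb E\,\ell(z)\le M\operatorname{Var}D$.*

We now show that competition can force a constant fraction of this ceiling. Take two buses joined by a line of capacity 1 in each direction, with quantities measured from a base operating point. For $0<\varepsilon<1$, let
$$C_1^f(x)=\tfrac12x^2,\qquad C_1^s(x)=\tfrac{\varepsilon^2}2x^2,\qquad C_2^f(x)=C_2^s(x)=\tfrac\varepsilon2x^2 .$$
Let $D=(\xi,0)$, where $\xi=\pm1$ with equal probability. Here $M\operatorname{Var}D=1$.

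Without strategic participants, $z=0$. The real-time flow is then $\xi/(1+\varepsilon)$, so the line is never congested and $g(0)=0$. The market is exactly efficient, at a cost below $\varepsilon/2$.

**Theorem 6.** *Fix $R\ge3$. For every sufficiently small $\varepsilon$ and every $\gamma\in(0,\varepsilon]$, there is $N_0$ such that every Nash equilibrium with $N\ge N_0$ and $\omega\le1$ satisfies $\mathbb E\,\ell(z)\ge1/40$. Its expected social cost thus exceeds $1/(20\varepsilon)$ times the optimum.*

*Proof.* Suppose not. By (9), there is a sequence of equilibria with $\varepsilon\to0$ such that
$$\mathbb E\ell<\tfrac1{40},\qquad|\bar g|\le\varepsilon^2,\qquad\eta\cdot\mathbb Eg(z+\eta)\le\varepsilon R^2\ \text{ for all }|\eta|\le R. \tag{12}$$
All limits below are taken along this sequence.

*Step 1: prices.* Let $\langle x\rangle$ be the projection of $x$ onto $[-1,1]$. Write $y$ for the day-ahead flow into bus 1, so that local generation is $w_1=z_1-y$ and $w_2=z_2+y$. The day-ahead solution satisfies
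$$s_1=\frac{w_1}{1+\varepsilon^2},\qquad s_2=\frac{w_2}2,\qquad p_1=\varepsilon^2s_1,\qquad p_2=\varepsilon s_2 ,$$
and
$$y=\langle t\rangle,\qquad t=\rho z_1-(1-\rho)z_2,\qquad\rho=\frac{2\varepsilon}{(1+\varepsilon)^2}.$$
Here $t$ is the flow that would equalize the two day-ahead prices. In real time the flow and prices are
$$y'=\Big\langle\frac{\xi-s_1+\varepsilon s_2}{1+\varepsilon}\Big\rangle,\qquad\lambda_1=\xi-s_1-y',\qquad\lambda_2=\varepsilon(y'-s_2).$$
Consequently,
$$g_1(z)=-\varphi(w_1)+O\big(\varepsilon(1+|w|)\big),\qquad g_2(z)=\varepsilon(\mathbb E_\xi y'-w_2), \tag{13}$$
where $\varphi(x)=x+\frac12(\langle1-x\rangle+\langle-1-x\rangle)$ has slopes in $[\frac12,1]$.

For one of the two values of $\xi$, the fast output at bus 1 has magnitude at least $|s_1|$. Hence $\ell\ge s_1^2/4+\varepsilon s_2^2/2-\varepsilon/2$, and so
$$\limsup\mathbb Ew_1^2\le\tfrac1{10},\qquad\varepsilon\,\mathbb E|w|\to0. \tag{14}$$
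Now (12) and (13) give $\mathbb E\varphi(w_1)\to0$ and $|\mathbb Ew_2|\le1+\varepsilon$. Since $t=y+\rho w_1-(1-\rho)w_2$, it follows that $|\mathbb Et|\le2+o(1)$.

*Step 2: the line is almost always congested day-ahead.* Put $b=R-\frac12$ and $J=\langle t+b\rangle-\langle t\rangle\in[0,2]$. Adding $\eta=(x,-b)$ with $0\le x\le\frac12$ changes $w_1$ by $x-J+O(\varepsilon)$ and $w_2$ by $O(1)$. Since $\varphi(w_1+x-J)\le\varphi(w_1)+x-J/2$, we get
$$\eta\cdot\mathbb Eg(z+\eta)\ge x\big(\tfrac12\mathbb EJ-x\big)-o(1).$$
With $x=\mathbb EJ/4$, (12) forces $\mathbb EJ\to0$. The trade $(-x,b)$ likewise gives $\mathbb E[\langle t\rangle-\langle t-b\rangle]\to0$. Whenever $|t|\le R$, we have $\langle t+b\rangle-\langle t-b\rangle\ge\frac12$. Therefore
$$\delta:=\Pr(|t|\le R)\to0 .$$

*Step 3: the variance $\tau^2$ of $t$ diverges.* On one hand,
$$\operatorname{Cov}(t,\langle t\rangle)\ge R(1-\delta)-|\mathbb Et|\ge1-o(1).$$
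On the other hand, $t=\sum_kt_k$ with independent terms $t_k=\rho q_{k,1}-(1-\rho)q_{k,2}$ satisfying $|t_k|\le R$. We resample one term at a time, as in the Efron–Stein inequality. Let $t_k'$ be independent copies, and put $t^{(k)}=t-t_k+t_k'$. If $|t|$ and $|t^{(k)}|$ both exceed $R$, the two numbers have the same sign, and so the same projection. By exchangeability of $t_k$ and $t_k'$,
$$\operatorname{Cov}(t_k,\langle t\rangle)=\tfrac12\mathbb E\big[(t_k-t_k')(\langle t\rangle-\langle t^{(k)}\rangle)\big]\le\mathbb E\big[(t_k-t_k')^2\,\mathbb 1_{|t|\le R}\big].$$
The sum $\sum_k(t_k-t_k')^2$ has mean $2\tau^2$ and variance at most $8R^2\tau^2$. Summing over $k$ and applying Cauchy–Schwarz gives
$$\operatorname{Cov}(t,\langle t\rangle)\le\sqrt{\delta\,(4\tau^4+8R^2\tau^2)} .$$
Since $\delta\to0$, we must have $\tau\to\infty$.

*Step 4: independent bids cannot cancel the resulting flow.* Write $U=(t-\mathbb Et)/\tau=\sum_kU_k$, where the $U_k$ are independent and centered with $|U_k|\le2R/\tau$. By the central limit theorem, $U$ converges in law to a standard normal $Z$. By Bernstein's inequality, all its moments stay bounded. Moreover, $y=\operatorname{sign}U$ with probability tending to one. For $\chi=U^3-3U$, it follows that
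$$\mathbb E\chi\to0,\qquad\mathbb E\chi^2\to6,\qquad\mathbb E[y\chi]\to\mathbb E|Z|^3-3\,\mathbb E|Z|=-\sqrt{2/\pi}.$$

Let $X_k=q_{k,1}-\mathbb Eq_{k,1}$. Expanding $U^3$ and using independence,
$$\mathbb E[(z_1-\mathbb Ez_1)\chi]=\sum_k\Big(\mathbb E[X_kU_k^3]-3\,\mathbb E[X_kU_k]\,\mathbb EU_k^2\Big).$$
The absolute value of this sum is at most
$$\frac{16R^2}{\tau^2}\sum_k\mathbb E|X_kU_k|\le\frac{16R^2}{\tau^2}\sqrt{\operatorname{Var}z_1}.$$
By (14), $z_1=w_1+y$ is bounded in $L^2$. Thus $\mathbb E[z_1\chi]\to0$, and so $\mathbb E[w_1\chi]\to\sqrt{2/\pi}$. Cauchy–Schwarz now gives
$$\liminf\mathbb Ew_1^2\ge\frac1{3\pi}>\frac1{10},$$
which contradicts (14). ∎

**Remark 5.** By (13), a lone trader facing $z=0$ earns about $1/8$ from $q=(\frac12,-1)$. Its net sale displaces slow generation at bus 1. The line then saturates when demand is high, which raises the real-time price at the bus where the trader is long. The proof shows that competition eliminates this profit only at a social cost of the same order.

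## V. Concluding Remarks

For quantity bids, smooth strongly convex costs and any positive quadratic charge, we have identified exactly which networks and slope ratios guarantee that competition among small participants restores efficiency. Zero expected spreads at a fixed schedule imply efficiency on every network. What fails is the step from competition to such a schedule: under uncertain congestion, the efficient schedule can itself be a profit opportunity.

The results have several boundaries. The positive results need $\gamma>0$ and small loads, whereas Theorem 3 also covers $\gamma=0$. Theorem 4 concerns guarantees over a class of markets, so a particular market on a failing network may still be efficient. The charge in Theorem 5 presumes that a trader cannot split its position across accounts. Finally, the negative results use positions at several buses and bids that do not depend on the clearing price. Whether price-dependent bids eliminate all inefficient equilibria is left open.

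## Appendix

### Proof of Lemma 3

*A bounded edge.* Each limit is attained at a vertex of the pointed polyhedron $P\cap Y$. If there were only one vertex, the limits would be compatible. So there are at least two. The graph of a pointed polyhedron is connected, so there is a bounded edge $[y^1,y^2]$.

Put $t=y^2-y^1\in Y$, and choose $p^\circ\in Y$ with $P(p^\circ)=[y^1,y^2]+P_0$. Then $t\cdot\mathbf 1=t\cdot p^\circ=0$. By (F), there is an open ball $\mathcal O$ in $Y$, centered at $p^\circ$, such that $\emptyset\ne P(p)\subseteq P(p^\circ)$ for all $p\in\mathcal O$. In particular,
$$P(p)=y^1+P_0\quad\text{for all }p\in\mathcal O^-:=\{p\in\mathcal O:\ t\cdot p<0\}.$$

*A residual demand with expected price $p^\circ$.* Let $\xi=D-d$ and $\bar G(u)=\mathbb EG(u+\xi)$. Let $F^*$ be the convex conjugate of $F$. For $p\in\mathcal O$, the inequalities of Jensen and Fenchel give
$$\bar G(u)\ge G(u)\ge p\cdot u-F^*(p)-\max\{p\cdot y^1,\ p\cdot y^2\}.$$
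Hence $\bar G(u)-p^\circ\cdot u$ is coercive on $Y$ and has a minimizer $u^\circ$ there. Since $\nabla\bar G$ takes values in $Y$, we have $\nabla\bar G(u^\circ)=p^\circ$.

Because $\nabla G$ is Lipschitz and $\xi$ has a density, $\bar G$ is twice continuously differentiable. Its Hessian at $u^\circ$ is $B=\mathbb E\nabla^2G(u^\circ+\xi)$, where $\nabla^2G\succeq0$ exists almost everywhere.

The set $\{u:\nabla G(u)\in\mathcal O^-\}$ is open. It is nonempty because it contains $f[p]+y^1$ for $p\in\mathcal O^-$. Take two points $u$ and $u+\tau t$ in it. Their flows differ by an element of $P_0$, which is orthogonal to $t$ and to all prices. Thus
$$\tau t\cdot\Delta\lambda=\Delta f\cdot\Delta\lambda\ge m|\Delta f|^2\ge m\tau^2|t|^2 .$$
So $t^\top\nabla^2G\,t\ge m|t|^2$ almost everywhere on this set. The density is positive, and therefore $t^\top Bt>0$.

Let $a=(1/\alpha_i)_i$. The vector $Bt$ is nonzero and does not depend on the slow costs. Hence $\theta:=t^\top Ba\ne0$ for almost every $\alpha$. Fix such an $\alpha$.

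*The trade.* For $u\in\mathbb R^n$, define
$$p_u=\nabla\bar G(u),\qquad d_u=u+s[p_u],\qquad z_u=s[p_u]+f[p_u]+y^1 .$$
In the market with mean demand $d_u$, we have $s^*=s[p_u]$ and $p^*=p_u$. The map $u\mapsto d_u$ is a homeomorphism of $\mathbb R^n$: its inverse is $d\mapsto d-s^*(d)$, which is continuous by strong convexity. Let $g_u$ be the expected spread in this market, and put
$$\hat z=s[p^\circ+\tau\mathbf 1]+f[p^\circ+\tau\mathbf 1]+y^2 .$$
By (2), $\hat z$ clears at the price $p^\circ+\tau\mathbf 1$. As $\tau\to0$, we have $\hat z-z_{u^\circ}=t+O(\tau)$ and
$$g_{u^\circ}(\hat z)=\nabla\bar G(u^\circ-\tau a)-p^\circ-\tau\mathbf 1=-\tau(Ba+\mathbf 1)+o(\tau).$$
Therefore
$$(\hat z-z_{u^\circ})\cdot g_{u^\circ}(\hat z)=-\tau\theta+o(\tau).$$
Fix a small $\tau$ that makes this positive. By continuity, $(\hat z-z_u)\cdot g_u(\hat z)>0$ for all $u$ in an open neighborhood of $u^\circ$.

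Within that neighborhood, the set of $u$ with $p_u\in\mathcal O^-$ is open. It is nonempty, because $t^\top Bt>0$ places $u^\circ-\epsilon t$ in it for small $\epsilon>0$. For each such $u$, Theorem 1 shows that $z_u$ is the unique efficient load modulo $P_0$. The market with mean demand $d_u$ is thus manipulable, with $q^\circ=\hat z-z_u$. ∎

### Proof of Lemma 4

Let $\nu\in\mathbb R^n$ be the sum of the rows of $H$. For all $\theta\in\mathbb R$ and $\zeta>0$,
$$P(\theta\mathbf 1+\zeta\nu)=\{y\in P:\ Hy=\bar c\}=y^\circ+P_0 .$$
Since $\nu\cdot y^\circ>0=\mathbf 1\cdot y^\circ$, the vector $\nu$ is not a multiple of $\mathbf 1$. Relabel the buses so that $\nu_1\ne\nu_2$. For small $\varepsilon>0$, define a market as follows.

- Fast marginal costs vanish at zero output. Their slope is $1/\varepsilon$ at each bus $i\ne2$. At bus 2 the slope is 1 while the marginal cost lies in $[-\frac12,\frac12]$, and $\kappa$ otherwise.
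- Slow marginal costs are $\varepsilon^2\nu_i+\alpha_is_i$, with $\alpha_1=\varepsilon$ and $\alpha_i=1/\varepsilon$ for $i\ne1$.
- Demand equals $f[\mathbf 1]$ or $f[-\mathbf 1]$, each with probability $(1-\varepsilon^2)/2$. It equals $f[\nu]+y^\circ$ with probability $\varepsilon^2$.

The slope ratio is at most $\kappa$, and $M=1/\varepsilon$. At $s=0$, the three real-time prices are $\mathbf 1$, $-\mathbf 1$ and $\nu$. Their mean is $\varepsilon^2\nu=\nabla S(0)$. Hence $s^*=0$ and $p^*=\varepsilon^2\nu$, and the efficient load $z^*=f[p^*]+y^\circ$ is unique modulo $P_0$.

Choose $v\in\operatorname{span}\{\mathbf 1,\nu\}$ with $v_1=-\varepsilon/2$ and $v_2=1$. This vector stays bounded as $\varepsilon\to0$. For $\tau>0$ sufficiently small, depending on $\varepsilon$, the load
$$\hat z=s[p^*+\tau v]+f[p^*+\tau v]+y^\circ$$
clears at $p^*+\tau v$. With $e_i$ denoting the unit vectors,
$$\Delta s=\tau\big(-\tfrac12e_1+O(\varepsilon)\big),\qquad\hat z-z^*=\tau\big(e_2-\tfrac12e_1+O(\varepsilon)\big).$$

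In the first two demand scenarios, flows stay near zero and no limit binds. The uniform real-time price therefore changes by
$$-\frac{\mathbf 1^\top\Delta s}{1/\kappa+(n-1)\varepsilon}=\tau\Big(\frac\kappa2+O(\varepsilon)\Big).$$
In the third scenario, (3) bounds the price change by $M|\Delta s|=O(\tau/\varepsilon)$. This contributes $O(\tau\varepsilon)$ to the mean. Hence $g(\hat z)=\tau\big(\frac\kappa2\mathbf 1-v+O(\varepsilon)\big)$, and
$$(\hat z-z^*)\cdot g(\hat z)=\tau^2\Big(\frac\kappa4-1+O(\varepsilon)\Big).$$
Since $\kappa>4$, this is positive for small $\varepsilon$. ∎
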